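\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Gd}{\mathfrak{G}_d}
\newcommand{\prob}{\mathbf{Prob}}
\newcommand{\ikd}{\mathbf{k}}
\newcommand{\aikd}{\boldsymbol{\kappa}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\size}[1]{[\![#1]\!]}
\newcommand{\sgn}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}

\title[Symmetry groups of homogeneous approximations]
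{Symmetry groups of homogeneous approximations to diagrams of
probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Every tropical diagram of probability spaces is a limit of rescaled
  homogeneous diagrams, which are made of cosets in finite groups. We
  study the error of the best such approximation when the groups may
  not have the alternating group of degree $d+1$ as a section. For a
  fixed finite diagram the error is $O(\ln d/d)$, and we construct a
  triple of random variables for which this order is exact. In
  particular, approximating this one triple requires all finite groups
  as sections. For tropical diagrams of three or more random variables
  the error can tend to zero arbitrarily slowly. Our lower bounds do
  not cover pairs of random variables.
\end{abstract}
\maketitle

\section{Introduction}
In \cite{MP18,MP19} Matveev and Portegies approach information
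optimization problems through the large-scale geometry of diagrams of
probability spaces. Diagrams of a fixed combinatorial type $\Gbf$ give
rise to a closed convex cone $\prob[\Gbf]$ in a Banach space, the
\emph{tropical cone}. The main tool for working in this cone is the
Asymptotic Equipartition Property (AEP). It says that any of its points
can be approximated by rescaled \emph{homogeneous} diagrams, whose
spaces are coset spaces of one finite group.

The proof of the AEP is the method of types, and the groups that it
produces are symmetric groups of growing degree. It would be useful to
have more tractable groups. Solvable groups, for instance, would allow
arguments by induction along a normal series. For chains of probability
spaces even Abelian groups are enough. The aim of this article is to
find out how far one can go in this direction.

A parallel question has been studied for entropy vectors. Chan and Yeung
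\cite{CY02} showed, also with symmetric groups, that finite groups
generate the entropic cone. Abelian groups do not, because they obey the
Ingleton inequality \cite{Cha07}. Groups that violate it, including
$p$-groups, are constructed in \cite{MTH17,Paa14}, and the cones of
Abelian groups and of normal subgroups are compared in \cite{Kha26}.
These results need at least four random variables, since for three
variables the entropic cone is generated by vector spaces over
$\mathbb F_2$ \cite{HRSV00}. A tropical diagram remembers more than its
entropies. Common information \cite{GK73}, for example, rules out
Abelian groups already for pairs, but it does not rule out nilpotent
ones.

For $d\geq4$ let $\Gd$ be the class of finite groups that have no
section, that is no quotient of a subgroup, isomorphic to $\Alt(d+1)$.
It contains all solvable groups and all powers of $\Sym(d)$. Any proper
class of finite groups that is closed under subgroups and quotients lies
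in some $\Gd$. Write $\delta_d(\Xcal)$ for the distance from
$\Xcal\in\prob[\Gbf]$ to the cone generated by homogeneous diagrams with
groups in $\Gd$. The AEP says that $\delta_d(\Xcal)\to0$.

For a fixed finite diagram, the method of types on blocks of length $d$
gives $\delta_d(\Xcal)=O(\ln d/d)$. We show that in general nothing does
better. In Theorem~\ref{t:finite} we give a triple $\Rcal$ of
finite-valued random variables and constants $c,C>0$ such that
\[
  c\,\frac{\ln d}{d}\leq\delta_d(\Rcal)\leq C\,\frac{\ln d}{d}
  \qquad\text{for all }d\geq4.
\]
On the whole tropical cone there is no rate at all. By
Theorem~\ref{t:tropical}, for every sequence $\eps_d\to0$ there is a
tropical diagram of three random variables with
\[
  \delta_d(\Xcal)\geq\eps_d\qquad\text{for all }d\geq4.
\]
Moreover, for each $d$ there is a finite triple for which $\delta_d$ is
at least a fixed fraction of its entropy. The same statements hold for
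any larger number of variables. We have not been able to settle the case
of two variables.

The difficulty is that a homogeneous diagram close to a power $\Rcal^M$
comes with no coordinates, and its group has no evident relation to
$\Sym(M)$. We recover the coordinates from the entropy distance. The
triple $\Rcal$ consists of a random string and two partially erased
copies of it. We prove that an approximate automorphism of such a
diagram acts on the erasure patterns nearly as a signed permutation,
with an error that is \emph{linear} in its entropy cost. This turns a
stabilizer in the unknown group into an approximate permutation group,
and a theorem of Becker and Chapman \cite{BC23} corrects it to an exact
one. It then remains to estimate the orbits of permutation groups in
$\Gd$.

We begin with these orbit estimates in Section~\ref{se:groups}, since
they do not involve diagrams. They use bounds of Mar\'oti \cite{Mar02},
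which depend on the classification of finite simple groups.
Section~\ref{se:erasure} treats the rigidity of erasures. In
Section~\ref{se:diagrams} we construct the triples and extract
permutation groups from their homogeneous approximations. The two
theorems are proved in Sections~\ref{se:finite} and~\ref{se:tropical}.

\section{Orbits of permutation groups}\label{se:groups}
In this section we show that an orbit of a permutation group in $\Gd$
is far from filling the space of strings. Throughout the article
logarithms are natural, and from now on the constants in $O(\cdot)$ are
absolute.

\subsection{Strings and permutations}
For two maps $x,y$ on a finite set $\Omega$, let $\ham(x,y)$ be the
number of points at which they differ. We use this for strings and for
permutations. On $\Sym(\Omega)$ this distance is invariant under
inversion and under left and right multiplication. Permutations act on
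strings by $(\sigma x)_{\sigma j}=x_j$, and
$\ham(\sigma x,\sigma'x)\leq\ham(\sigma,\sigma')$. A \emph{signed
permutation} $\pi$ consists of a permutation $\bar\pi$ and signs $c_j$.
It acts on $\sgn^\Omega$ by $(\pi x)_{\bar\pi j}=c_jx_j$.

We quote \cite[Theorem 1.2]{BC23} for finite groups and without
normalization. Permutations of a set are extended to larger sets by the
identity.

\begin{theorem}[Becker--Chapman]\label{t:bc}
  Let $L$ be a finite group and let $f:L\to\Sym(V)$ satisfy
  $\ham(f(gg'),f(g)f(g'))\leq D$ for all $g,g'\in L$. Then there are a
  set $\Omega\supset V$ with $|\Omega\setminus V|=O(D)$ and a
  homomorphism $h:L\to\Sym(\Omega)$ with $\ham(h(g),f(g))=O(D)$ for all
  $g\in L$.
\end{theorem}

\subsection{Groups without large alternating sections}
For $d\geq4$ the group $\Alt(d+1)$ is simple, so $\Gd$ is closed under
direct products as well as subgroups and quotients. We need two bounds
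from \cite{Mar02}. A permutation group of degree $n$ in $\Gd$ has order
at most $d!^{(n-1)/(d-1)}\leq d^n$. A primitive group of degree $n$ that
does not contain $\Alt(n)$ has order less than $50n^{\sqrt n}$.

\begin{lemma}\label{l:blocks}
  Let $P\leq\Sym(\Omega)$ belong to $\Gd$, let $\ell>1$ and $k\geq d$.
  Then $\Omega$ can be partitioned into orbits of size less than $\ell$
  and \emph{blocks} of size at least $\ell$, and each block $B$ into
  $n_B$ \emph{cells} of equal size $a_B<\ell$, so that some subgroup
  $Q\leq P$ has the following properties.
  \begin{enumerate}
  \item The group $Q$ preserves every block $B$ and permutes its cells.
    If $n_B>k$, it preserves every cell of $B$.
  \item $[P:Q]\leq\prod_Bw_B$, where the product is over blocks, $w_B=d$
    if $n_B\leq k$, and $w_B=50\,d\,n_B^{\sqrt{n_B}}$ otherwise.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In each orbit of size at least $\ell$ take a maximal chain of
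  invariant partitions, from the singletons to the whole orbit. The
  blocks form the first partition with parts of size at least $\ell$,
  and the cells form the preceding one. By maximality, the stabilizer of
  a block $B$ induces a primitive group on its cells. That group is a
  section of $P$, so it does not contain $\Alt(n_B)$ if $n_B>k$.

  Take the kernel of the action of $P$ on the set of all blocks. Inside
  it, let $Q$ be the kernel of the actions on the cells of the blocks
  with $n_B>k$. The two bounds above give~(2).
\end{proof}

\begin{corollary}\label{c:small-orbits}
  For any $d\geq4$ and $\eps>0$ there is $b=b(d,\eps)$ such that every
  $P\leq\Sym(\Omega)$ in $\Gd$ has a subgroup of index at most
  $e^{\eps|\Omega|}$ whose orbits have size at most $b$.
\end{corollary}
\begin{proof}
  If $\ell$ and $k$ are large enough in terms of $d$ and $\eps$, then
  $\ln w_B\leq\eps|B|$ for every block. Take $b=k\ell$.
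\end{proof}

\subsection{Neighborhoods of orbits}
Babai and Pyber \cite{BP94} showed that a permutation group without
large alternating composition factors has exponentially many orbits on
subsets. We need a version that tolerates errors in the Hamming distance
and has the right dependence on $d$. Fix the alphabet $\Sigma:=\sgn^4$,
which has $16$ letters.

\begin{proposition}\label{p:orbits}
  There is an absolute $c>0$ with the following property. If
  $P\leq\Sym(\Omega)$ belongs to $\Gd$, $t\in\Sigma^\Omega$, and $x$ is
  uniformly distributed on $\Sigma^\Omega$, then
  \[
    \Ebb\,e^{-\ham(x,Pt)}\leq\exp\Big(-c\,|\Omega|\,\frac{\ln d}{d}\Big).
  \]
\end{proposition}
\begin{proof}
  The classes $\Gd$ increase with $d$, so we may assume that $d$ is
  large. Apply Lemma~\ref{l:blocks} with $\ell=d^{1/4}$ and $k=d$. Let
  $B$ now run over both blocks and small orbits, with $w_B:=1$ for the
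  latter. Put
  \[
    u_B:=\max_{t'\in\Sigma^B}\Ebb\,e^{-\ham(x|_B,\,Qt')}.
  \]
  The set $Pt$ is a union of at most $[P:Q]$ orbits of $Q$, and the
  strings $x|_B$ are independent. Hence
  $\Ebb\,e^{-\ham(x,Pt)}\leq\prod_Bw_Bu_B$, and it is enough to prove
  \begin{equation}\label{eq:per-block}
    w_Bu_B\leq d^{-|B|/(5d)}.
  \end{equation}

  We first record an estimate for histograms. Let $N\in\Zbb^m$ count the
  outcomes of $n$ independent identical trials with $m$ outcomes, each
  of probability at least $\beta$. Then $N$ is distributed as $m$
  independent Poisson variables with means at least $n\beta$ and total
  mean $n$, conditioned to have sum $n$. The atoms of a Poisson law with
  mean $\mu$ are at most $\mu^{-1/2}$, and the conditioning event has
  probability at least $1/(e\sqrt n)$. So the atoms of $N$ are at most
  $e\sqrt n\,(n\beta)^{-m/2}$. Since $\sum_{j\in\Zbb}e^{-|j|/2}<5$, for
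  every $z\in\Zbb^m$ we have
  \begin{equation}\label{eq:histogram}
    \Ebb\,e^{-\|N-z\|_1/2}\leq e\sqrt n\,\Big(\frac{25}{n\beta}\Big)^{m/2}.
  \end{equation}
  The right-hand side bounds $u_B$ whenever $N$ is a $Q$-invariant
  function of $x|_B$ that moves by at most $2$ in the $\ell^1$-norm when
  one letter changes.

  By the \emph{type} of a string we mean the vector of its letter
  counts. There are four cases.

  \emph{The set $B$ is a small orbit.} The type of $x|_B$ is
  $Q$-invariant. Conditioning on all letters but one shows that it takes
  any given value with probability at most $1/16$. Thus
  $u_B\leq\frac1{16}+\frac{15}{16e}<\frac12$. This gives
  \eqref{eq:per-block}, because $|B|<d^{1/4}$.

  \emph{The set $B$ is a block with $n_B>d$.} The same argument applies
  to each cell, so $u_B\leq2^{-n_B}$ and $w_Bu_B\leq e^{-n_B/2}$. This
  suffices, because $n_B>|B|d^{-1/4}$.

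  \emph{The set $B$ is a block with $|B|\leq d$.} Apply
  \eqref{eq:histogram} to the type of $x|_B$, with $n=|B|$, $m=16$ and
  $\beta=1/16$. We get $u_B=O(|B|^{-15/2})=O(d^{-15/8})$, so
  $w_Bu_B\leq d^{-1/2}$.

  \emph{The set $B$ is a block with $n_B\leq d<|B|$.} Write $a=a_B$,
  $n=n_B$ and $m=a+15$. Then $a<d^{1/4}$ and $n>d^{3/4}$. A cell has at
  least $m$ possible types, each of probability $O(a^{-15/2})$. We can
  sort them into $m$ classes, each of probability at least $\beta$, with
  $1/\beta=O(m)$. Indeed, for large $a$ every type has probability at
  most $1/(2m)$, and filling the classes greedily gives $\beta=1/(2m)$.
  For bounded $a$ any $m$ non-empty classes will do. Let $N$ count the
  cells of $B$ in each class. Since
  $25/(n\beta)=O(d^{-1/2})$ is at most $d^{-2/5}$,
  estimate~\eqref{eq:histogram} gives
  \[
    w_Bu_B\leq d\cdot e\sqrt d\cdot d^{-(a+15)/5}\leq d^{-a/5}.
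  \]
  As $a\geq|B|/d$, this proves \eqref{eq:per-block}.
\end{proof}

\section{Rigidity of erasure fans}\label{se:erasure}
In this section and the next, each statement involving a number
$\Delta\geq0$ uses the following shorthand. For random strings or random
permutations we write
\[
  x\approx y\qquad\text{if}\qquad\Ebb\ham(x,y)=O(\Delta).
\]
This relation will only be composed a bounded number of times.

\subsection{Entropy estimates}
All random variables take finitely many values. We write $H$ for entropy
and $I$ for mutual information. The pseudo-distance
$\rho(A,B):=H(A|B)+H(B|A)$ is subadditive on tuples and satisfies
\begin{equation}\label{eq:rho}
  |H(A|B)-H(A'|B')|\leq\rho(A,A')+\rho(B,B').
\end{equation}
We also use the Gibbs variational inequality. For random variables
$\Theta,\xi$ and any real function $N$,
\begin{equation}\label{eq:gibbs}
  \Ebb N(\Theta,\xi)+I(\Theta;\xi)
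  \geq-\Ebb\ln\sum_x\Pbb(\xi=x)\,e^{-N(\Theta,x)}.
\end{equation}

\begin{lemma}\label{l:tests}
  Let $\xi$ be uniform on $\sgn^J$. Suppose each value of $\Theta$
  specifies a family of conditions on a string in $\sgn^J$, such that a
  condition involves at most $b$ coordinates and a coordinate is
  involved in at most $b$ conditions. Let $N$ be the number of
  conditions violated by $\xi$, and $m$ the number of conditions that do
  not hold identically. Then
  \[
    \Ebb m\leq2^{b+1}b^2\big(\Ebb N+I(\Theta;\xi)\big).
  \]
\end{lemma}
\begin{proof}
  Among the $m$ conditions choose greedily at least $m/b^2$ that involve
  disjoint sets of coordinates. A uniform string violates these
  independently, each with probability at least $2^{-b}$. So the sum in
  \eqref{eq:gibbs} is at most $\exp(-2^{-b-1}m/b^2)$.
\end{proof}

Applying the lemma to the conditions $(\pi_1\xi)_j=(\pi_2\xi)_j$ gives a
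uniqueness statement.

\begin{corollary}\label{c:unique}
  Let $\xi$ be uniform on $\sgn^J$ and let signed permutations
  $\pi_1,\pi_2$ be functions of $\Theta$. If $I(\Theta;\xi)=O(\Delta)$
  and $\pi_1\xi\approx\pi_2\xi$, then $\bar\pi_1\approx\bar\pi_2$.
\end{corollary}

\subsection{Almost linear functions}
For a real function $\phi$ on $\sgn^J$ and uniform $\xi$, put
$\hat\phi(S):=\Ebb\,\phi(\xi)\prod_{i\in S}\xi_i$. The theorem of
Friedgut, Kalai and Naor \cite{FKN02} says that for $\phi$ with values
in $\sgn$,
\begin{equation}\label{eq:fkn}
  \sum_i\hat\phi(\{i\})^2\geq1-\eps
  \quad\text{implies}\quad
  \max_i|\hat\phi(\{i\})|\geq1-O(\eps).
\end{equation}
The same holds for $\phi$ with values in $[-1,1]$. To see this, let $f$
be the sign of $\phi$, with $f=1$ where $\phi=0$. Then
$\|f-\phi\|_2^2\leq\|f-\phi\|_1\leq1-\|\phi\|_2^2\leq\eps$. So $f$ is
within $2\sqrt\eps$ in $L^2$ of the linear part of $\phi$, and
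\eqref{eq:fkn} applies to $f$ with $4\eps$. The coefficients of $f$ and
$\phi$ differ by at most $\eps$.

\subsection{Erasure fans}
Let $U$ be a uniform string indexed by $J$ over an alphabet of size
$q\geq2$. Let $E$ be uniform on $\sgn^J$ and independent of $U$, and put
\[
  Y:=\big(E,(U_j)_{j:\,E_j=1}\big).
\]
We call $(U,Y)$ an \emph{erasure fan} with \emph{pattern} $E$.

Fourier concentration was used in \cite{AMN22} to prove rigidity of
local maps between erasure sources. Here there are no maps, only a
coupling, and its cost may be proportional to $|J|$. We will condition
on both full strings. This may bias the coordinates of the pattern by
about $(\Delta/|J|)^{1/2}$, which is too much for our purposes. We
therefore work with the product of two conditionally independent
patterns, in which the bias is squared.

\begin{proposition}\label{p:erasure}
  Let $(U,Y)$ and $(U',Y')$ be jointly distributed copies of an erasure
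  fan, with patterns $E$ and $E'$. Suppose
  $\rho(U,U')+\rho(Y,Y')\leq\Delta$. Then there is a signed permutation
  $\pi$ of $J$, which is a function of $(U,U')$, such that
  $E'\approx\pi E$.
\end{proposition}
\begin{proof}
  Order $J$ and put $W:=(U,U')$. We have $I(W;E)\leq H(U'|U)\leq\Delta$,
  and likewise $I(W;E')\leq\Delta$. A sign with mean $b$ has entropy at
  most $\ln2-b^2/2$. By the chain rule, the conditional means
  $b_j:=\Ebb[E_j|W,E_{<j}]$ therefore satisfy
  \begin{equation}\label{eq:bias}
    \Ebb\sum_jb_j^2\leq2\Delta.
  \end{equation}
  Let $\mathcal S(W)$ be any family of disjoint non-empty subsets of
  $J$. The products of a uniform string over these subsets are
  independent uniform signs. So data processing and subadditivity of
  entropy give
  \begin{equation}\label{eq:parities}
    \Ebb\sum_{S\in\mathcal S(W)}
    \Ebb\Big[\prod_{j\in S}E'_j\,\Big|\,W\Big]^2\leq2\Delta.
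  \end{equation}

  \emph{Step 1. Four copies of the patterns.}
  We describe a procedure that takes $W$ and a string $\xi\in\sgn^J$,
  and generates two strings $E^1,E^2$ one coordinate at a time. At step
  $j$, let $b_j^1,b_j^2$ be the values of $b_j$ on the two pasts. Two
  independent signs with these means can be coupled with a uniform sign
  that differs from their product with probability $|b_j^1b_j^2|/2$.
  Draw $(E_j^1,E_j^2)$ from this coupling, conditioned on the uniform
  sign being $\xi_j$. At the end, for $a=1,2$ independently, draw
  $E'^a$ from the law of $E'$ given $W$ and $E=E^a$.

  Suppose $\xi$ is uniform and independent of $W$. Then, given $W$, the
  pairs $(E^1,E'^1)$ and $(E^2,E'^2)$ are independent copies of
  $(E,E')$. By \eqref{eq:bias} the coordinatewise product satisfies
  \begin{equation}\label{eq:product}
    E^1E^2\approx\xi.
  \end{equation}

  Let the pairs $(\xi_j,\tilde\xi_j)$ be independent of each other and
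  of $W$, with uniform marginals and $\Ebb\,\xi_j\tilde\xi_j=1/2$. Run
  the procedure on $(W,\xi)$. Run it again with fresh randomness on
  $(W,\tilde\xi)$, and call the output $(E^3,E'^3)$, $(E^4,E'^4)$.

  Given $W$ and the pasts of $E^1,\dots,E^4$, the law of
  $(E_j^1,\dots,E_j^4)$ is within total variation distance
  $O(\sum_a|b_j^a|)$ of the law obtained when all four means vanish,
  which is
  \[
    \mu(e_1,e_2,e_3,e_4)=\tfrac1{16}\big(1+\tfrac12e_1e_2e_3e_4\big).
  \]
  Since $\mu\geq1/32$, the $\chi^2$-divergence from $\mu$, and hence the
  relative entropy, is $O(\sum_a(b_j^a)^2)$. By the chain rule and
  \eqref{eq:bias}, the law of $(E^1,\dots,E^4)$ given $W$ has expected
  relative entropy $O(\Delta)$ with respect to $\mu^{\otimes J}$.

  For $A\subset\{1,2,3,4\}$ write $E^A:=(E^a)_{a\in A}$, and similarly
  for other variables. Any three coordinates are uniform under $\mu$, so
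  we obtain
  \begin{equation}\label{eq:four}
    \begin{aligned}
      I(W;E^A)&=O(\Delta)&&\text{for all }A,\\
      H(E^A|W)&\geq|A|\,|J|\ln2-O(\Delta)&&\text{for }|A|\leq3.
    \end{aligned}
  \end{equation}

  \emph{Step 2. Passing to the primed copies.}
  Form $Y^a$ from $(U,E^a)$ and $Y'^a$ from $(U',E'^a)$. Each pair
  $(Y^a,Y'^a)$ has the law of $(Y,Y')$, so
  $\rho(Y^A,Y'^A)\leq4\Delta$. Given $W$, each $Y^a$ or $Y'^a$ carries
  the same information as its pattern. By \eqref{eq:rho}, the second
  line of \eqref{eq:four} therefore holds for $E'^A$ too. In particular
  $I(W;E'^A)=O(\Delta)$ for $|A|\leq3$.

  Let $n_A$ be the expected number of $j$ such that $E_j^a=-1$ for all
  $a\in A$. Define $n'_A$ in the same way. The variable $Y^A$ consists
  of $E^A$ and the letters of $U$ at all other positions, so
  \[
    n_A\ln q-I(U;E^A)\leq H(U|Y^A)\leq n_A\ln q.
  \]
  The same holds with primes, and
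  $|H(U|Y^A)-H(U'|Y'^A)|=O(\Delta)$ by \eqref{eq:rho}. Consequently
  $n'_A\geq n_A-O(\Delta)$ for all $A$, and $|n'_A-n_A|=O(\Delta)$ for
  $|A|\leq3$. Now
  \[
    \Ebb\sum_jE_j^1E_j^2E_j^3E_j^4=\sum_A(-2)^{|A|}n_A,
  \]
  and the term with $|A|=4$ has a positive coefficient. By
  \eqref{eq:product} for both runs, the left-hand side is at least
  $|J|/2-O(\Delta)$. We conclude that
  \begin{equation}\label{eq:stability}
    \Ebb\sum_jE'^1_jE'^2_jE'^3_jE'^4_j\geq|J|/2-O(\Delta).
  \end{equation}

  \emph{Step 3. Matching the coordinates.}
  For each value of $W$ define
  \[
    \phi_j(\xi):=\Ebb[E'^1_jE'^2_j\,|\,W,\xi],
    \qquad
    \eps_j:=1-\sum_i\hat\phi_j(\{i\})^2\geq0.
  \]
  The two runs are independent given $(W,\xi,\tilde\xi)$. So, given $W$,
  the $j$-th term in \eqref{eq:stability} has expectation
  \[
    \sum_{S\subset J}2^{-|S|}\hat\phi_j(S)^2
    \leq\hat\phi_j(\emptyset)^2+\frac12-\frac{\eps_j}{4}.
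  \]
  Here $\hat\phi_j(\emptyset)=\Ebb[E'_j|W]^2$. Thus
  \eqref{eq:parities} and \eqref{eq:stability} give
  $\Ebb\sum_j\eps_j=O(\Delta)$. By \eqref{eq:fkn} there are indices
  $i(j)$ and signs $c_j$, depending on $W$, such that
  \begin{equation}\label{eq:dictator}
    \Pbb\big(E'^1_jE'^2_j\neq c_j\xi_{i(j)}\,\big|\,W\big)=O(\eps_j).
  \end{equation}

  Let $k:=|J|-|i(J)|$. There are at least $k/2$ disjoint pairs
  $\{j,l\}$ with $i(j)=i(l)$. For each of them, \eqref{eq:dictator}
  gives
  \[
    \Ebb[E'_jE'_l|W]^2
    =\big|\Ebb[E'^1_jE'^2_jE'^1_lE'^2_l|W]\big|
    \geq1-O(\eps_j+\eps_l).
  \]
  Hence $\Ebb k=O(\Delta)$ by \eqref{eq:parities}. Change $k$ values of
  the map $i$ to make it a bijection. For every unchanged $j$, with
  $i=i(j)$, we have
  \begin{align*}
    \big|\Ebb[E'_jE_i|W]\big|
    &\geq\Ebb[E'_jE_i|W]^2
    =\big|\Ebb[E'^1_jE'^2_jE_i^1E_i^2|W]\big|\\
    &\geq1-O(\eps_j)-2\,\Pbb(E_i^1E_i^2\neq\xi_i\,|\,W).
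  \end{align*}
  Set $(\pi x)_j:=\pm x_{i(j)}$, using the sign of
  $\Ebb[E'_jE_{i(j)}|W]$. Summing over $j$ and using \eqref{eq:product}
  gives $E'\approx\pi E$.
\end{proof}

\section{Diagrams of graphs and their homogeneous approximations}
\label{se:diagrams}

\subsection{Tropical diagrams}
We recall what we need from \cite{MP19}. An \emph{indexing category}
$\Gbf$ is a finite poset in which any two objects have a least common
ancestor. It has $\size\Gbf$ objects and an initial object $0$. A finite
$\Gbf$-diagram $\Xcal$ may be viewed as a family of random variables
$X_i$, where $X_j$ is a function of $X_i$ whenever $i\to j$. The tensor
product is the independent product. The intrinsic and asymptotic entropy
distances are
\[
  \ikd(\Xcal,\Ycal)=\min\sum_{i\in\Gbf}\rho(X_i,Y_i),
  \qquad
  \aikd(\Xcal,\Ycal)=\lim_{n\to\infty}\frac1n\ikd(\Xcal^n,\Ycal^n)
  \leq\ikd(\Xcal,\Ycal),
\]
where the minimum is over couplings of $X_0$ and $Y_0$.

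Finite diagrams map to a Banach space in such a way that tensor products
become sums and $\aikd$ becomes the distance. In particular
$\|\Xcal\|=\sum_iH(X_i)$. The tropical cone $\prob[\Gbf]$ is the closure
of the set of their non-negative multiples.

\subsubsection{Homogeneous diagrams}
Let $\Gamma$ be a finite group with subgroups $\Gamma_i$, such that
$\Gamma_i\subset\Gamma_j$ whenever $i\to j$. The cosets $\gamma\Gamma_i$
of a uniform $\gamma\in\Gamma$ form a \emph{homogeneous diagram with
group} $\Gamma$. If $\Gamma\in\Gd$, we call it a \emph{$\Gd$-diagram}.
For $\Xcal\in\prob[\Gbf]$ define
\[
  \delta_d(\Xcal):=\inf\big\{\|\Xcal-t\Hcal\|:\ t\geq0,\
  \Hcal\text{ is a $\Gd$-diagram}\big\}.
\]
Tensor products of $\Gd$-diagrams are $\Gd$-diagrams, so this is the
distance to the closed convex cone that they generate. The function
$\delta_d$ is $1$-Lipschitz, positively homogeneous and non-increasing
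in $d$. For finite $\Xcal$, taking $t$ rational and passing to powers
shows that
\begin{equation}\label{eq:delta}
  \delta_d(\Xcal)=\inf\Big\{\frac1M\ikd(\Xcal^M,\Hcal):\ M\geq1,\
  \Hcal\text{ is a $\Gd$-diagram}\Big\}.
\end{equation}

\subsubsection{Branched categories}
Call $\Gbf$ \emph{branched} if it has pairwise incomparable objects
$1,2,3$ such that the least common ancestor $12$ of the first two is not
an ancestor of $3$. The full category $\boldsymbol\Lambda_n$, which
indexes $n$ random variables and their joint variables, is branched for
every $n\geq3$.

For the rest of this section $\Gbf$ is branched. A triple
$(X_1,X_2,X_3)$ defines a $\Gbf$-diagram: the variable at an object $i$
is the tuple of those $X_a$ for which $i\to a$. The variables at
$1,2,3$ and $12$ are then $X_1,X_2,X_3$ and $(X_1,X_2)$.

\subsection{The diagram of a graph}
Fix a function $\psi:\sgn^{12}\to\sgn$ such that
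\begin{equation}\label{eq:asymmetric}
  \psi\circ\pi\neq\pm\psi
  \quad\text{for every signed permutation }\pi\neq\mathrm{id}.
\end{equation}
Such functions exist by counting. A non-trivial $\pi$ fixes at most half
of the $4096$ points of the cube, so it has at most $3072$ orbits.
Therefore at most $2\cdot2^{12}\cdot12!\cdot2^{3072}<2^{4096}$ functions
violate \eqref{eq:asymmetric}.

By a \emph{graph} we mean a finite set $V$ with two permutations
$s_1,s_2$, such that $v,s_1v,s_2v$ are distinct for every $v$. The
\emph{edge} $(v,i)$ joins $v$ to $s_iv$.

Let $U$ and $F$ be independent and uniform on
$\sgn^{V\times\{0,\dots,4\}}$. Define the \emph{labels}
$T\in\Sigma^V$ and the string $E=\mathcal E(F)\in\sgn^V$ by
\[
  T_v:=(F_{v,1},\dots,F_{v,4}),
  \qquad
  E_v:=F_{v,0}\cdot\psi(T_v,T_{s_1v},T_{s_2v}).
\]
Because of the factor $F_{v,0}$, the strings $U$, $E$ and $T$ are
independent and uniform. Let $\Rcal(V)$ be the $\Gbf$-diagram of the
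triple
\[
  X_1:=U,\qquad
  X_2:=\big(E,(U_{v,a})_{E_v=1}\big),\qquad
  X_3:=\big(F,(U_{v,a})_{F_{v,a}=1}\big).
\]
The pair $(X_1,X_2)$ is an erasure fan with pattern $E$ and $q=32$. The
pair $(X_1,X_3)$ is an erasure fan with pattern $F$ and $q=2$. The
initial space of $\Rcal(V)$ is uniform on $2^{10|V|}$ points, and
\[
  \Rcal(V\sqcup V')=\Rcal(V)\otimes\Rcal(V').
\]

The role of $\psi$ is to make the two patterns move together.

\begin{lemma}\label{l:triple}
  Let two copies of this triple be jointly distributed, with
  $\sum_{a=1}^3\rho(X_a,X'_a)\leq\Delta$. Let $\pi$ be the signed
  permutation of $V$ given by Proposition~\ref{p:erasure} for the fan
  $(X_1,X_2)$. Then
  \[
    T'\approx\bar\pi T,
    \qquad
    \bar\pi s_i\approx s_i\bar\pi\quad(i=1,2).
  \]
\end{lemma}
\begin{proof}
  Proposition~\ref{p:erasure} for the fan $(X_1,X_3)$ gives a signed
  permutation $\varphi$ with $F'\approx\varphi F$. Both $\pi$ and
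  $\varphi$ are functions of $W=(U,U')$, and $I(W;F)\leq\Delta$. A
  coordinate of $F$ affects at most three coordinates of $E$, so
  \[
    \mathcal E(\varphi F)\approx E'\approx\pi\mathcal E(F).
  \]
  Call $v$ \emph{good} if the condition
  $\mathcal E(\varphi x)_{\bar\pi v}=(\pi\mathcal E(x))_{\bar\pi v}$
  holds identically in $x$. By Lemma~\ref{l:tests} with $b=26$, the
  expected number of vertices that are not good is $O(\Delta)$.

  For a good $v$ we have
  $\mathcal E(\varphi x)_{\bar\pi v}=\pm\mathcal E(x)_v$ with a constant
  sign. By \eqref{eq:asymmetric}, each side depends on exactly $13$
  coordinates of $x$. Among these, the factor in front of $\psi$ is the
  only one whose flip always reverses the value. After cancelling it,
  \eqref{eq:asymmetric} shows that the twelve arguments of $\psi$ on the
  two sides agree. In other words, for $a=1,\dots,4$ and $i=1,2$ the
  signed permutation $\varphi$ sends
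  \[
    (v,a)\mapsto(\bar\pi v,a),
    \qquad
    (s_iv,a)\mapsto(s_i\bar\pi v,a)
  \]
  without changing signs. The first of these, together with
  $F'\approx\varphi F$, gives $T'\approx\bar\pi T$. If both $v$ and
  $s_iv$ are good, comparing the two gives
  $\bar\pi s_iv=s_i\bar\pi v$.
\end{proof}

\subsection{From homogeneous diagrams to permutation groups}
A cocycle over a transitive action comes from a homomorphism of the
stabilizer. The next proof is an approximate form of this classical
observation of Mackey.

\begin{proposition}\label{p:transfer}
  Suppose $\ikd(\Rcal(V),\Hcal)<\Delta$ for a $\Gd$-diagram $\Hcal$.
  Then there exist
  \begin{enumerate}
  \item a set $\Omega\supset V$ with $|\Omega\setminus V|=O(\Delta)$, a
    group $P\leq\Sym(\Omega)$ in $\Gd$, and a string
    $t\in\Sigma^\Omega$;
  \item a uniform random string $T\in\Sigma^\Omega$ and random
    permutations $\theta,\sigma$ of $\Omega$, jointly distributed,
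  \end{enumerate}
  such that
  \[
    \sigma\in\theta P,\qquad I(\theta;T)\leq\Delta,\qquad
    T\approx\sigma t,\qquad\sigma s_i\approx s_i\sigma\quad(i=1,2).
  \]
\end{proposition}
\begin{proof}
  Let $\Hcal$ be given by subgroups $\Gamma_i$ of $\Gamma\in\Gd$. Both
  initial spaces are uniform, so there is a coupling with rational
  weights and cost at most $\Delta$. Replace $\Gamma$ and all $\Gamma_i$
  by their products with one cyclic group of sufficiently divisible
  order. This does not change $\Hcal$, and each coset of $\Gamma_0$ can
  now be divided in the proportions prescribed by the coupling. We may
  therefore regard all variables of $\Rcal(V)$ as functions of a uniform
  $\gamma\in\Gamma$, with
  \begin{equation}\label{eq:cost}
    \sum_{i\in\Gbf}\rho\big(X_i(\gamma),\gamma\Gamma_i\big)\leq\Delta.
  \end{equation}

  \emph{Step 1. A cocycle.}
  Put $L:=\Gamma_{12}\subset\Gamma_1\cap\Gamma_2$. Let
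  $\omega=(a,g)\in\Gamma\times L$ act on $\Gamma$ by
  $\omega\gamma:=a\gamma g^{-1}$. For fixed $\omega$ and $i=1,2$, the
  cosets $\gamma\Gamma_i$ and $(\omega\gamma)\Gamma_i$ determine each
  other. Hence
  \[
    \sum_{i=1,2}\rho\big(X_i(\gamma),X_i(\omega\gamma)\big)\leq2\Delta.
  \]
  If $g=1$, the same bound holds with $i=3$ included.
  Proposition~\ref{p:erasure} gives a signed permutation
  $\pi_\omega(\gamma)$ with
  $E(\omega\gamma)\approx\pi_\omega(\gamma)E(\gamma)$. For fixed
  $\omega$ it is a function of $U(\gamma)$ and $U(\omega\gamma)$.

  Fix $\omega$ and $\omega'$. Both $\pi_{\omega\omega'}(\gamma)$ and
  $\pi_\omega(\omega'\gamma)\pi_{\omega'}(\gamma)$ carry $E(\gamma)$ to
  $E(\omega\omega'\gamma)$ up to $\approx$. Both are functions of
  $\Theta=(U(\gamma),U(\omega'\gamma),U(\omega\omega'\gamma))$, and
  $I(\Theta;E(\gamma))\leq H(\Theta|U(\gamma))\leq4\Delta$. By
  Corollary~\ref{c:unique},
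  \begin{equation}\label{eq:cocycle}
    \bar\pi_{\omega\omega'}(\gamma)
    \approx\bar\pi_\omega(\omega'\gamma)\,\bar\pi_{\omega'}(\gamma)
    \qquad\text{for all }\omega,\omega'.
  \end{equation}

  \emph{Step 2. Left translations.}
  Write
  \[
    S(\gamma',\gamma):=\bar\pi_{(\gamma'\gamma^{-1},1)}(\gamma),
    \qquad
    R_g(\gamma):=\bar\pi_{(1,g)}(\gamma).
  \]
  Let $\gamma,\gamma',\gamma''$ be independent and uniform. Then
  $\gamma$ is independent of the pair
  $(\gamma'\gamma^{-1},\gamma''\gamma'^{-1})$. Conditioning on this pair
  and using \eqref{eq:cocycle} and Lemma~\ref{l:triple}, we get
  \begin{gather*}
    S(\gamma'',\gamma)\approx S(\gamma'',\gamma')S(\gamma',\gamma),\\
    T(\gamma')\approx S(\gamma',\gamma)T(\gamma),
    \qquad
    S(\gamma',\gamma)s_i\approx s_iS(\gamma',\gamma).
  \end{gather*}
  Choose a value $\gamma_0$ of $\gamma$ for which the sum of the
  conditional expected errors in these relations is at most its average.
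  Put $\lambda(\cdot):=S(\cdot,\gamma_0)$ and $t:=T(\gamma_0)$. After
  renaming the variables, the relations become
  \begin{equation}\label{eq:frame}
    S(\gamma',\gamma)\approx\lambda(\gamma')\lambda(\gamma)^{-1},
    \qquad
    T(\gamma)\approx\lambda(\gamma)t,
    \qquad
    \lambda(\gamma)s_i\approx s_i\lambda(\gamma).
  \end{equation}

  \emph{Step 3. An action of $L$.}
  Fix $g\in L$. The elements $(a,1)$ and $(1,g)$ commute, so
  \eqref{eq:cocycle} gives
  \[
    S(\gamma'g^{-1},\gamma g^{-1})\,R_g(\gamma)
    \approx R_g(\gamma')\,S(\gamma',\gamma).
  \]
  The elements $\gamma'g^{-1}$ and $\gamma g^{-1}$ are again independent
  and uniform, so we may substitute \eqref{eq:frame} on both sides. The
  result is $f_g(\gamma)\approx f_g(\gamma')$, where
  \[
    f_g(\gamma):=\lambda(\gamma g^{-1})^{-1}R_g(\gamma)\lambda(\gamma).
  \]
  By fixing a suitable value of $\gamma'$ for each $g$, we find a
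  non-random $f(g)\in\Sym(V)$ with $f_g(\gamma)\approx f(g)$.
  Relation~\eqref{eq:cocycle} also gives
  $f_{gg'}(\gamma)\approx f_g(\gamma g'^{-1})f_{g'}(\gamma)$. Hence
  \[
    \ham\big(f(gg'),f(g)f(g')\big)=O(\Delta)
    \qquad\text{for all }g,g'\in L.
  \]
  Let $h:L\to\Sym(\Omega)$ be the homomorphism from Theorem~\ref{t:bc}.
  The group $P:=h(L)$ is a section of $\Gamma$, so it lies in $\Gd$.

  \emph{Step 4. A random point of an orbit.}
  Now let $g$ be uniform on $L$ and independent of $\gamma$, and put
  $\gamma^*:=\gamma g^{-1}$. The uniform elements $\gamma$ and
  $\gamma^*$ have the same cosets of $\Gamma_1$ and $\Gamma_2$. So
  Proposition~\ref{p:erasure} applies to them \emph{without}
  conditioning on $g$. It gives a signed permutation $\pi_*$ that
  depends only on $U(\gamma)$ and $U(\gamma^*)$, with
  $E(\gamma^*)\approx\pi_*E(\gamma)$. For
  $\Theta=(g,U(\gamma),U(\gamma^*))$ we have
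  $I(\Theta;E(\gamma))\leq H(U(\gamma^*)|U(\gamma))\leq2\Delta$, so
  Corollary~\ref{c:unique} gives $\bar\pi_*\approx R_g(\gamma)$. Define
  \[
    \theta:=\bar\pi_*\lambda(\gamma),\qquad
    \sigma:=\theta\,h(g)^{-1}\in\theta P,\qquad
    T:=T(\gamma^*).
  \]
  Extend $t$ to $\Omega$ arbitrarily, and extend $T$ by independent
  uniform letters. We have
  \[
    \sigma\approx R_g(\gamma)\lambda(\gamma)f_g(\gamma)^{-1}
    =\lambda(\gamma^*).
  \]
  Thus $T\approx\sigma t$ and $\sigma s_i\approx s_i\sigma$ follow from
  \eqref{eq:frame}.

  Finally, $\theta$ is a function of $(\gamma,U(\gamma^*))$, and given
  $\gamma^*$ the element $\gamma$ is uniform on $\gamma^*L$. The labels
  are independent of $X_{12}=(X_1,X_2)$, which determines $U$. Therefore
  \eqref{eq:cost} gives
  \[
    I(\theta;T)\leq I\big(\gamma^*L,U(\gamma^*);T\big)
    \leq H\big(\gamma^*L\,\big|\,X_{12}(\gamma^*)\big)\leq\Delta.
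    \qedhere
  \]
\end{proof}

\section{AEP for finite diagrams}\label{se:finite}
We now combine Propositions~\ref{p:orbits} and~\ref{p:transfer}. The
upper bound below is the usual method of types, as in \cite{CY02,MP18}.

\begin{theorem}\label{t:finite}
  Let $d\geq4$.
  \begin{enumerate}
  \item For any indexing category $\Gbf$ and any finite $\Gbf$-diagram
    $\Xcal$, whose initial space has $|X_0|$ atoms,
    \[
      \delta_d(\Xcal)\leq2\,\size\Gbf\,|X_0|\,\frac{\ln(d+1)}{d}.
    \]
  \item There is an absolute $c>0$ such that for any branched $\Gbf$ and
    any graph $V$,
    \[
      \delta_d(\Rcal(V))\geq c\,|V|\,\frac{\ln d}{d}.
    \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  (1) Conditioned on the type $\tau$ of $X_0^d$, the diagram $\Xcal^d$
  becomes a homogeneous diagram $\mathcal T_\tau$ with group $\Sym(d)$.
  Let $p(\tau)$ be the probability of the type. Then
  $\Hcal_n:=\bigotimes_\tau\mathcal T_\tau^{\lfloor np(\tau)\rfloor}$ is
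  a $\Gd$-diagram.

  Couple $\Hcal_n$ with $(\Xcal^d)^n$ as follows. Sample the types of
  the $n$ factors $\Xcal^d$. For each $\tau$, match as many factors of
  type $\tau$ as possible with factors $\mathcal T_\tau$ of $\Hcal_n$.
  Give matched factors equal values and sample the others
  independently. The expected number of unmatched factors is $o(n)$, and
  the list of types has entropy at most $n|X_0|\ln(d+1)$. So each of the
  $2\size\Gbf$ conditional entropies in the cost is at most
  $n|X_0|\ln(d+1)+o(n)$. Apply \eqref{eq:delta} with $M=dn$ and let
  $n\to\infty$.

  (2) A power of $\Rcal(V)$ is the diagram of a disjoint union of copies
  of $V$. By \eqref{eq:delta} it is therefore enough to bound
  $\ikd(\Rcal(V),\Hcal)$ from below for every graph $V$ and every
  $\Gd$-diagram $\Hcal$. Take any $\Delta>\ikd(\Rcal(V),\Hcal)$ and apply
  Proposition~\ref{p:transfer}. Since $\sigma t\in\theta Pt$, we have
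  \[
    \Ebb\ham(T,\theta Pt)+I(\theta;T)=O(\Delta).
  \]
  The uniform measure on $\Sigma^\Omega$ is invariant under
  permutations. So by \eqref{eq:gibbs} and Proposition~\ref{p:orbits}
  the left-hand side is at least $c|\Omega|\ln d/d$. Since
  $|\Omega|\geq|V|$, the claim follows.
\end{proof}

For the triple $\Rcal$ of the introduction one may take $\Rcal(\Zbb/3)$,
with $s_iv=v+i$. Every finite group embeds in an alternating group, so
the theorem has the following consequence.

\begin{corollary}\label{c:all-groups}
  Let $\Gbf$ be branched. If rescaled homogeneous diagrams with groups
  $\Gamma^{(n)}$ converge to $\Rcal$, then every finite group is a
  section of $\Gamma^{(n)}$ for all large $n$. Further, let a class of
  finite groups be closed under subgroups and quotients. If $\Rcal$ lies
  in the closed convex cone generated by its homogeneous diagrams, then
  the class contains all finite groups.
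\end{corollary}

\section{AEP for tropical diagrams}\label{se:tropical}
The upper bound in Theorem~\ref{t:finite} depends on the cardinality of
the initial space. We now show that no bound in terms of entropy can
replace it, and that no rate survives in the completion.

\begin{theorem}\label{t:tropical}
  Let $\Gbf$ be branched.
  \begin{enumerate}
  \item There is an absolute $c>0$ such that for every $d\geq4$ some
    finite $\Gbf$-diagram $\Xcal$ satisfies
    $\delta_d(\Xcal)\geq c\,H(X_0)>0$.
  \item For every sequence $\eps_d\to0$ there is $\Xcal\in\prob[\Gbf]$
    with $\delta_d(\Xcal)\geq\eps_d$ for all $d\geq4$.
  \end{enumerate}
\end{theorem}

\subsection{Diagrams of expanders}
For a prime $p$ let $V_p:=\mathrm{SL}_2(\mathbb F_p)$, with $s_1,s_2$
the left multiplications by
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. By
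Selberg's theorem these graphs are expanders, see
\cite[Section 4.4]{Lub94}. That is, there is an absolute $\eta>0$ such
that at least $\eta|S|$ edges leave any $S\subset V_p$ with
$|S|\leq|V_p|/2$.

An approximate automorphism of a labeled expander is almost determined
by the edges on which it fails and by its value at one vertex. Rigidity
of this kind is also used in \cite{KT19}. It is the idea behind the next
lemma.

\begin{lemma}\label{l:expander}
  There is an absolute $c_0>0$ such that for any $d\geq4$ and
  $0<\alpha\leq1$ the following holds for all sufficiently large $p$.
  Let $V$ be a graph and $V'\subset V$ a union of components isomorphic
  to $V_p$, with $|V'|\geq\alpha|V|$. Then for branched $\Gbf$,
  \[
    \delta_d(\Rcal(V))\geq c_0|V'|.
  \]
\end{lemma}
\begin{proof}
  Put $N:=|V'|$. The hypotheses are preserved under taking disjoint
  copies. By \eqref{eq:delta}, it is enough to derive a contradiction
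  from $\ikd(\Rcal(V),\Hcal)<\Delta:=c_0N$, where $\Hcal$ is a
  $\Gd$-diagram.

  Apply Proposition~\ref{p:transfer}. For small $c_0$ we have
  $|\Omega|\leq2N/\alpha$. Corollary~\ref{c:small-orbits} gives
  $Q\leq P$ with $\ln[P:Q]\leq N/2$ and with orbits of size at most
  $b=b(d,\alpha/4)$. Put $\Theta:=(\theta,\sigma Q)$. Given $\theta$,
  the coset $\sigma Q$ takes at most $[P:Q]$ values. So for $c_0<1/4$,
  \begin{equation}\label{eq:large}
    H(T|_{V'}\mid\Theta)\geq N\ln16-c_0N-N/2>2N.
  \end{equation}

  We now describe $T|_{V'}$ more cheaply. Let $B$ be the set of edges
  $(v,i)$ of $V'$ with $\sigma^{-1}s_iv\neq s_i\sigma^{-1}v$. Then
  $\Ebb|B|=O(\Delta)$. Delete these edges, and call a remaining
  component of $V'$ a \emph{core} if it has more than $|V_p|/2$
  vertices. There are at most $N/|V_p|$ cores. By expansion, at most
  $2|B|/\eta$ vertices of $V'$ lie outside them.

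  Fix an order on $V'$. Given $B$, the restriction of $\sigma^{-1}$ to a
  core is determined by its value at the first vertex $v$ of the core.
  That value lies in the orbit $Q\sigma^{-1}v$, which is known from
  $\Theta$ and has at most $b$ points. So, given $\Theta$ and $B$, the
  restriction of $\sigma t$ to the union of the cores takes at most
  $b^{N/|V_p|}$ values.

  Let $D$ be the set of $v\in V'$ that lie outside the cores or have
  $T_v\neq(\sigma t)_v$. Then $\Ebb|D|=O(\Delta)$, and
  \[
    H(T|_{V'}\mid\Theta)
    \leq\frac{N\ln b}{|V_p|}+H(B)+H(D)+\Ebb|D|\cdot\ln16.
  \]
  The sets $B$ and $D$ are random subsets of sets of sizes $2N$ and $N$,
  with expected size $O(c_0N)$. By subadditivity and concavity of
  entropy, the last three terms add up to $O(c_0\ln(1/c_0)N)$. This is
  at most $N$ for a small absolute $c_0$. The first term is at most $N$
  once $|V_p|\geq\ln b$. We have contradicted \eqref{eq:large}.
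\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tropical}]
  The initial space of $\Rcal(V)$ has entropy $10|V|\ln2<7|V|$. So
  part~(1) is Lemma~\ref{l:expander} with $V=V'=V_p$.

  For part~(2), fix a rational $0<\beta\leq1/2$ with
  $28\size\Gbf\beta\leq c_0$. Choose $4\leq d_1<d_2<\cdots$ such that
  $\eps_d\leq\beta^{j+1}$ for $d>d_j$. Let $p_j$ be large enough for
  Lemma~\ref{l:expander} with $d=d_j$ and $\alpha=\beta^j$. Put
  \[
    \Ycal:=\sum_{j\geq1}\frac{\beta^j}{|V_{p_j}|}\,\Rcal(V_{p_j}).
  \]
  The $j$-th term has norm at most $7\size\Gbf\beta^j$. So the series
  converges in $\prob[\Gbf]$, and its $j$-th partial sum $\Ycal_j$
  satisfies $\|\Ycal-\Ycal_j\|\leq c_0\beta^j/2$.

  For a suitable integer $M$ we have $M\Ycal_j=\Rcal(V)$. Here
  $|V|\leq M$, and $M\beta^j$ vertices of $V$ form the copies of
  $V_{p_j}$ that come from the $j$-th term. The lemma gives
  $\delta_{d_j}(\Ycal_j)\geq c_0\beta^j$. Hence
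  \[
    \delta_d(\Ycal)\geq c_0\beta^j/2\qquad\text{for all }d\leq d_j.
  \]
  For $j\geq2$ and $d_{j-1}<d\leq d_j$, the right-hand side is at least
  $c_0\eps_d/2$. Only finitely many $d$ remain, and $\delta_d(\Ycal)>0$
  for each of them. A large multiple $\Xcal$ of $\Ycal$ therefore has
  the required property.
\end{proof}

\subsection{Chains and two-fans}
Some assumption on $\Gbf$ is necessary. By \cite[Section 6]{MP19} a
tropical chain is determined by its entropies. The cone of chains is
therefore generated by homogeneous diagrams with group $\Zbb/2$, and
$\delta_d$ vanishes on it.

The two-fan $\boldsymbol\Lambda_2$ is neither a chain nor branched, and
our argument does not apply to it. We used a subgroup $\Gamma_{12}$ that
fixes enough of the diagram to determine the coordinates and still moves
the labels. In a two-fan we see no such subgroup. We do not know whether
solvable groups generate $\prob[\boldsymbol\Lambda_2]$.

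\end{document}
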